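# Differentially Private Data Summarization without Additive Error for Large Equal-Size Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two established ways to protect individuals when a data set is summarized by cluster centers: (a) requiring every cluster to contain at least $L$ points, and (b) differential privacy. The first admits constant-factor approximations but does not bound what the output reveals. The second gives such a bound but, without size constraints, forces an additive error that grows with the diameter of the space.

We show that (a) removes the additive error from (b). Consider $n=kL$ data points in a public metric space of $m$ candidate centers, with $L\ge c(\log m+\log^2 k)/\varepsilon$ for a large enough constant $c$. We give polynomial-time, purely $\varepsilon$-differentially private algorithms that, with probability $0.99$,

(i) return $k$ centers that meet given group quotas and admit a clustering of *all* points into clusters of size *exactly* $L$, with radius within a constant factor of the best such clustering, and

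(ii) release synthetic data whose $p$-Wasserstein error is at most $D$ times the cost of the best equal-size clustering. Here $D=15$ for $p=\infty$ and $D=O((\log k\log\log k)^{1/p})$ for finite $p$. The factor $D$ is constant for every $p$ if also $L\ge ck^3\log^2k/\varepsilon$.

We also show that, in terms of $m$, the cluster size needed for the $k$-Center objective is governed by the error of privately answering prefix sums.

## 1. Introduction

A data summary is usually computed in order to be shown to someone. When the records describe people, the summary should reflect the population without exposing any member of it. The clustering literature has approached this requirement from two sides.

(a) *Anonymity.* Each center has to stand for at least $L$ records (Aggarwal et al., 2010; Rösner and Schmidt, 2018).

(b) *Differential privacy.* Replacing one record may change the probability of any set of outputs by a factor of at most $e^\varepsilon$ (Dwork, McSherry, Nissim, and Smith, 2006).

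Under (a), strong guarantees are available. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) combined anonymity with quotas on the number of centers from each demographic group, and gave a 15-approximation for the resulting Private Representative $k$-Center problem (Priv-Rep-kC). When $k$ centers are required and $L=n/k$, all centers stand for the same number of records, so the summary has no size distortion. However, such an algorithm can reveal individual records. Its centers are records, and its farthest-point selection favors unusual ones.

Under (b), the known guarantees for $k$-Median and $k$-Means have the form $\alpha\cdot\mathrm{OPT}$ plus a term that scales with the diameter of the space (Gupta, Ligett, McSherry, Roth, and Talwar, 2010; Kaplan and Stemmer, 2018; Ghazi, Kumar, and Manurangsi, 2020; Jones, Nguyen, and Nguyen, 2021). Gupta et al. proved that such a term is unavoidable. For $k$-Center, a single remote record can determine the objective, and a differentially private algorithm cannot react to it.

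Imposing exact cluster sizes appears to make matters worse. If two distant regions contain $L$ records each, then moving one record from one region to the other raises the optimal radius from almost zero to the diameter. We show that, although the optimal *value* is this sensitive, near-optimal *centers* can be found privately.

### 1.1. Towards differentially private and representative summaries

A differentially private algorithm cannot publish records as centers. As is customary in general metrics (Gupta et al., 2010), we let it choose from public candidates.

**Definition 1.1.** Let $(V,d)$ be a public metric space with $m\ge 2$ candidates, and let $X=(x_1,\dots,x_n)\in V^n$ be confidential, with $n$ public. For a tuple $C=(c_1,\dots,c_j)$ of candidates, let
$$\mathrm{cost}^L_p(X,C)=\min_\phi\big\|\big(d(x_i,c_{\phi(i)})\big)_{i\in[n]}\big\|_p ,$$
where $\phi:[n]\to[j]$ ranges over the assignments that give every center at least $L$ points.

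In *Priv-Rep-kC with public candidates*, we are also given a public partition $V_1,\dots,V_\gamma$ of $V$ and integers $k,a_i,b_i$. The task is to minimize $\mathrm{cost}^L_\infty(X,C)$ over the sets $C\subseteq V$ with $|C|\le k$ and $a_i\le|C\cap V_i|\le b_i$ for all $i$.

The cases $p=1$, $p=2$, and $p=\infty$ correspond to $k$-Median, the square root of the $k$-Means objective, and $k$-Center. Records from a larger ambient space can first be replaced by their nearest candidates, which changes our factors only by constants.

We release the centers but not the assignment $\phi$, which is a statement about individuals. The data holder can compute it by a flow algorithm.

For $X,Y\in V^n$, let $W_p(X,Y)$ be the least $\ell_p$-norm of the distances in a perfect matching between $X$ and $Y$. If $n=kL$, let
$$\mathrm{OPT}_p(X)=\min_{C\in V^k}\mathrm{cost}_p^L(X,C).$$
This is the least error in $W_p$ with which $X$ can be anonymized in groups of exactly $L$.

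### 1.2. Our results

Throughout, $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$, and $p$ is a fixed positive integer or $\infty$. We write $c$ for a sufficiently large absolute constant and put
$$\Lambda=\log(2k)\log(2k/\beta)/\varepsilon .$$
Our main result compares the distortion caused by differential privacy with that of the best equal-size anonymization, on every data set.

**Theorem 1.2.** *Let $n=kL$ and $L\ge c\,(\log(m/\beta)/\varepsilon+\Lambda)$. There is a polynomial-time $\varepsilon$-differentially private algorithm that maps $X\in V^n$ to $Y\in V^n$ such that, with probability at least $1-\beta$,*
$$W_p(X,Y)\le D\cdot \mathrm{OPT}_p(X),$$
*where*

1. *$D=15$ if $p=\infty$;*
2. *$D=O\big((\log(2k)\log\log(4k)/\beta)^{1/p}\big)$ if $p<\infty$;*
3. *$D=35$ if $p<\infty$ and, in addition, $L\ge ck^3\Lambda$.*

The theorem makes no separation assumption, discards no outliers, and does not depend on the diameter or aspect ratio of $V$. Any non-private clustering algorithm can then be run on $Y$, under any constraints on the centers.

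**Theorem 1.3.** *Let $\mathcal C$ be a public family of center tuples. Let $\mathcal A$ be a non-private algorithm that, given a data set and a bound $L'$, is an $\alpha$-approximation for minimizing $\mathrm{cost}_p^{L'}$ over $\mathcal C$. Let $z=\min_{C\in\mathcal C}\mathrm{cost}_p^L(X,C)$ be finite. In polynomial time and with one call to $\mathcal A$, an $\varepsilon$-differentially private algorithm finds, with probability at least $1-\beta$, a tuple $C\in\mathcal C$ with the following guarantee.*

1. *Under the assumptions of Theorem 1.2, if $\mathcal C\subseteq V^k$, then $\mathrm{cost}_p^L(X,C)\le(\alpha+(\alpha+1)D)\,z$.*
2. *For arbitrary $n$ and $\mathcal C$, if $L\ge c\log(m/\beta)/\varepsilon$, then $\mathrm{cost}_p^{L-s}(X,C)\le(24\alpha+5)\,z$, where $s=O(\log(m/\beta)/\varepsilon)$ and $s\le L/2$.*

*For Priv-Rep-kC with public candidates, there is a polynomial-time $\mathcal A$ with $\alpha=31$.*

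Thus, for $L$ as above, Priv-Rep-kC with public candidates has a differentially private constant-factor approximation that meets all quotas and covers every point. If $n=kL$ and $\sum_i a_i=k$, the cluster sizes are exact as well. For equal-size $k$-Median without quotas, one may take $\alpha=O(\log k)$ (Adamczyk, Byrka, Marcinkowski, Meesum, and Włodarczyk, 2019).

The next theorem explains the assumptions on $L$ and the loss $s$.

**Theorem 1.4.** *Consider $\varepsilon$-differentially private algorithms that succeed with probability at least $1-\beta$.*

1. *A finite approximation factor requires $L\ge\ln(m/2)/\varepsilon$, already for $k=1$.*
2. *For general $n$, a finite factor for Priv-Rep-kC with public candidates and clusters of size at least $L-s$, where $s\le (L-1)/2$, requires $s=\Omega(\log m/\varepsilon)$ for large $m$.*
3. *Let $\alpha$ and $K$ be positive integers and $V=\{1,\dots,(2\alpha+1)K\}\subseteq\mathbb R$. Suppose that, for every $n$ divisible by $L$, an algorithm returns $Y\in V^n$ with $W_\infty(X,Y)\le\alpha\,\mathrm{OPT}_\infty(X)$. Then all prefix sums of a histogram with $K$ bins and public total can be released with error $\alpha L$, for the same $\varepsilon$ and $\beta$.*

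Part 3 covers algorithms that return centers, by taking $L$ copies of each center. It also has a converse. Our proof turns any private prefix-sum mechanism with error $E$ into an algorithm for $p=\infty$ that needs only $L\ge c(E+\log(m/\beta)/\varepsilon)$.

Our construction uses only approximate counts. It therefore also works from a small sample of corrupted data.

**Corollary 1.5.** *Let $n=kL$ and $L\ge200$. Without privacy, guarantees 1 and 2 of Theorem 1.2 can be achieved from $O(k^2\log(1/\beta)+k\log(m/\beta))$ uniform samples of any data set that differs from $X$ in at most $L/400$ records. With $Y$ given as a histogram, the running time is polynomial in $m$, $k$, $\log n$, and $\log(1/\beta)$.*

We do not know whether a constant $D$ is possible for finite $p$ with polylogarithmic $L$. We have not optimized constants, and we report no experiments.

**Related techniques.** For a single cluster, private algorithms whose error adapts to the scale of the data were given by Nissim, Stemmer, and Vadhan (2016) and by Haghifam, Steinke, and Ullman (2024). Uniform sampling for large clusters was studied by Ding, Huang, and Yu (2019) in a setting with outliers.

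Our first step combines the greedy selection of Mettu and Plaxton (2003) with the subsampling argument of Ghazi, Kamath, Kumar, Manurangsi, and Sealfon (2024). Boedihardjo, Strohmer, and Vershynin (2024) used noise with small prefix sums to build synthetic data. Feldman, McMillan, Sivakumar, and Talwar (2024) set small noisy counts in a tree to zero. Passing points along tree edges comes from An et al. (2015) and Angelidakis et al. (2022).

The new ingredient is to denoise *modulo $L$*, so that all remaining noise can be charged to the optimal clustering.

### 1.3. Basic terminology and notation

Two data sets in $V^n$ are *neighbors* if they differ in one entry, and differential privacy refers to this relation. We identify a data set with its histogram $\mu$ and write $\mu(U)=\sum_{v\in U}\mu(v)$. Distinct candidates may have distance zero. The closed ball of radius $r$ around $v$ is $B(v,r)$. We assume exact arithmetic and exact sampling.

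The distance $W_p$ satisfies the triangle inequality, and
$$\mathrm{cost}_p^L(X,C)\le W_p(X,Y)+\mathrm{cost}_p^L(Y,C).\tag{1}$$

For a number $t$, let $\langle t\rangle$ be its distance to the nearest multiple of $L$. In a rooted tree on a subset of $V$, let $S_v$ consist of $v$ and its descendants, and let $\ell_v$ be the distance from $v$ to its parent. Sums and maxima involving $\ell_v$ range over the non-root vertices, and an empty maximum is zero.

## 2. Overview of our approach

We first select a set of *anchors* and move every record to its nearest anchor. Every anchor receives many records, so it can later hand a few of them to a neighbor.

**Definition 2.1** (anchor set). For $v\in V$, let $r(v)$ be the least radius for which $B(v,r(v))$ contains at least $L/2$ records. For $N\subseteq V$, let $\mu$ be the histogram obtained by moving each record to its nearest point of $N$, with ties broken by a public order. We call $N$ an *anchor set* if

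(i) $d(v,N)\le 2r(v)$ for every $v\in V$, and

(ii) $\mu(a)\ge L/8$ for every $a\in N$.

**Lemma 2.2.** *For $n\ge L$, a polynomial-time $(\varepsilon/2)$-differentially private algorithm returns an anchor set with probability at least $1-m^2e^{-\varepsilon L/105}$.*

**Lemma 2.3.** *Let $N$ be an anchor set, let $z=\mathrm{cost}_p^L(X,C)$, and let $C'$ be obtained from $C$ by moving each center to its nearest anchor. Then $W_p(X,\mu)\le5z$ and $\mathrm{cost}_p^L(\mu,C')\le10z$. For $p=\infty$, the constants improve to $3$ and $6$.*

It remains to release an approximation of $\mu$. The following observation tells us where errors are affordable.

**Observation 2.4.** Consider an assignment of $\mu$ to centers in $N$ with exactly $L$ points per center. For every $U\subseteq N$, at least $\langle\mu(U)\rangle$ points are separated from their centers by $U$.

Indeed, the centers in $U$ receive a multiple of $L$ points. Hence there are two cases. If $\mu(U)$ is far from a multiple of $L$, the optimum already sends more points across the cut than the noise does. If $\mu(U)$ is close to a multiple of $L$, a noisy count identifies that multiple, and we can use it in place of the count.

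We apply this to the cuts of a rooted spanning tree on $N$. Let $\mathcal L$ be the laminar family of all sets $S_v$ and all singletons. For an integer $\Delta\ge1$, integer estimates $(\hat\mu(S))_{S\in\mathcal L}$ are *$\Delta$-accurate* if $|\hat\mu(S)-\mu(S)|\le\Delta$ for all $S\in\mathcal L$.

In the next two lemmas, $\mu$ is a histogram on $N$ with total $kL$ and with $\mu(a)\ge L/8$ for all $a\in N$. The algorithms see $\Delta$-accurate estimates but not $\mu$.

**Lemma 2.5.** *If $L\ge48\Delta$, one can compute in polynomial time a histogram $\tilde\mu$ with total $kL$ such that*
$$W_p(\mu,\tilde\mu)^p\le 2^p\sum_v\ell_v^p\,\langle\mu(S_v)\rangle\quad\text{if }p<\infty,$$
$$W_\infty(\mu,\tilde\mu)\le2\max\{\ell_v:\langle\mu(S_v)\rangle\ne0\}\quad\text{if }p=\infty.$$

**Lemma 2.6.** *Let $p<\infty$ and $L\ge8|N|^3\Delta$, and let the tree be a minimum spanning tree. One can compute in polynomial time a histogram $\tilde\mu$ with total $kL$ such that $W_p(\mu,\tilde\mu)\le3\min_{C'\in N^k}\mathrm{cost}_p^L(\mu,C')$.*

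We use two known results.

**Fact 2.7** (Dwork, Naor, Pitassi, and Rothblum, 2010; Chan, Shi, and Song, 2011). For a histogram with $K$ ordered bins, the binary tree mechanism is $\varepsilon$-differentially private and runs in polynomial time. With probability $1-\beta$, it estimates all prefix sums within $O(\log(2K)\log(2K/\beta)/\varepsilon)$.

**Fact 2.8** (Abraham and Neiman, 2012, in the probabilistic form given by the duality of Alon, Karp, Peleg, and West, 1995). Given a connected graph with $K$ vertices and positive edge weights, one can sample a spanning tree in polynomial time with the following property. For every edge $uv$, the expected weight of the tree path from $u$ to $v$ is at most $\sigma$ times the weight of $uv$, where $\sigma=O(\log(2K)\log\log(4K))$.

---

**Algorithm 1** Private synthetic data.

1. Compute $N$ by Lemma 2.2, and move each record to its nearest point of $N$ to obtain $\mu$.
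2. Choose a rooted spanning tree on $N$.
   - In cases 1 and 3 of Theorem 1.2, take a minimum spanning tree.
   - In case 2, apply Fact 2.8 to the complete graph on $N$ with weights $d(u,v)^p$.
3. List $N$ in depth-first preorder, and apply Fact 2.7 with parameters $\varepsilon/2$ and $\beta/3$. Each $S\in\mathcal L$ is an interval in this order. Let $\hat\mu(S)$ be the rounded difference of two prefix estimates.
4. **return** the histogram $\tilde\mu$ from Lemma 2.5 (cases 1 and 2) or Lemma 2.6 (case 3).

If a step cannot be carried out, return a fixed data set.

---

*Proof of Theorem 1.2.* For fixed $N$, neighboring data sets yield equal or neighboring histograms $\mu$. Only the computation of $N$ and the prefix estimates depend on the data. Hence the algorithm is $\varepsilon$-differentially private by composition.

With probability at least $1-\beta/3$, the set $N$ is an anchor set, and then $|N|\le8k$. Given this, with probability at least $1-\beta/3$ the estimates are $\Delta$-accurate for a public integer $\Delta=O(\Lambda)$. For large $c$, the hypothesis of the lemma used in step 4 holds.

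Write $\mathrm{OPT}=\mathrm{OPT}_p(X)$. By Lemma 2.3, there is an equal-size assignment of $\mu$ to centers in $N$ of cost at most $10\,\mathrm{OPT}$, or $6\,\mathrm{OPT}$ if $p=\infty$. Fix one, independently of the tree.

*Case 1.* If $\langle\mu(S_v)\rangle\ne0$, then $S_v$ separates some point from its center by Observation 2.4. An edge of a minimum spanning tree is a shortest edge across its cut, so $\ell_v\le6\,\mathrm{OPT}$. Lemmas 2.3 and 2.5 give $W_\infty(X,\tilde\mu)\le(3+12)\,\mathrm{OPT}$.

*Case 2.* By Observation 2.4, the sum $\sum_v\ell_v^p\langle\mu(S_v)\rangle$ is at most the total weight of the tree paths from the points to their centers. Its expectation is therefore at most $\sigma(10\,\mathrm{OPT})^p$. By Markov's inequality, it is at most $(3\sigma/\beta)(10\,\mathrm{OPT})^p$ with probability at least $1-\beta/3$. Lemmas 2.3 and 2.5 then give
$$W_p(X,\tilde\mu)\le\big(5+20(3\sigma/\beta)^{1/p}\big)\mathrm{OPT}.$$

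*Case 3.* Lemmas 2.3 and 2.6 give $W_p(X,\tilde\mu)\le(5+30)\,\mathrm{OPT}$. □

**Organization of remaining sections.** Section 3 proves Lemmas 2.2 and 2.3, and Section 4 proves Lemmas 2.5 and 2.6. The lower bounds are in Section 5. The appendix derives Theorem 1.3 and Corollary 1.5.

## 3. Obtaining anchors privately

We test balls in order of increasing radius. A record may lie in many tested balls, so ordinary composition would be too expensive. The selection rule ensures that it lies in at most one *accepted* ball.

---

**Algorithm 2** Private anchors.

1. Put each record into a sample $Z$ independently with probability $q=\varepsilon/5$. Set $N=\emptyset$.
2. **for** each pair $(v,r)$ with $v\in V$ and $r\in\{d(v,u):u\in V\}$, in a public order of non-decreasing $r$, **do**:
   - Skip the pair if $d(v,N)\le2r$.
   - Otherwise accept it with probability $\min\{1,2^{|Z\cap B(v,r)|-qL/4}\}$. If it is accepted, add $v$ to $N$ and set $r_v=r$.
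3. **return** $N$.

---

*Proof of Lemma 2.2.* By the order of the pairs and the skipping rule, distinct $a,b\in N$ satisfy
$$d(a,b)>2\max\{r_a,r_b\}.\tag{2}$$
In particular, the accepted balls are pairwise disjoint.

*Privacy.* We follow the argument of Ghazi et al. (2024). Fix a transcript of test outcomes. It determines which pairs are tested, and it determines $N$. Its probability $P(Z)$ for a given sample $Z$ is a product with one factor per test.

Adding a record to $Z$ cannot increase the factor of a rejected test. It at most doubles the factor of an accepted test, and it affects at most one accepted test. Thus $0\le P(Z+x)\le2P(Z)$.

Now take two neighboring data sets. Let $Q$ be the expectation of $P(Z)$ when $Z$ is sampled from their $n-1$ common records. Under either data set, the probability of the transcript lies between $(1-q)Q$ and $(1+q)Q$. Privacy follows because $(1+q)/(1-q)\le e^{\varepsilon/2}$.

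*Accuracy.* Draw the outcome of each of the at most $m^2$ possible tests in advance.

If a ball contains at least $L/2$ records, a Chernoff bound shows that it contains at least $qL/4$ sampled records, except with probability $e^{-qL/16}$. In that case its test accepts.

If a ball contains fewer than $L/8$ records, its test accepts with probability at most
$$2^{-qL/4}(1+q)^{L/8}\le e^{-qL/21}.$$

Hence, except with probability $m^2e^{-\varepsilon L/105}$, all tests of the first kind accept and all tests of the second kind reject. Assume this holds.

The pair $(v,r(v))$ is then skipped or accepted, and in both cases $d(v,N)\le2r(v)$. Every accepted ball $B(a,r_a)$ contains at least $L/8$ records. By (2), these records are strictly closer to $a$ than to any other anchor, so $\mu(a)\ge L/8$. □

The lower bound on the cluster sizes is what allows us to cover remote records. Every record shares its center with many others, so there is an anchor near that center.

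*Proof of Lemma 2.3.* Fix an optimal assignment to $C$, and write $c(i)$ for the center of $x_i$. Fewer than $L/2$ records are at distance less than $r(v)$ from a center $v$. Hence at least half of the cluster of $v$ is at distance at least $r(v)$ from it. This gives
$$\big\|(r(c(i)))_i\big\|_p\le2^{1/p}z .$$

By property (i), we have $d(c(i),N)\le2r(c(i))$, and so $d(x_i,N)\le d(x_i,c(i))+2r(c(i))$. It follows that $W_p(X,\mu)\le(1+2\cdot2^{1/p})z$.

Keep the assignment while moving both the records and the centers to their nearest anchors. The resulting cost is at most $(1+2\cdot2^{1/p})z+z+2\cdot2^{1/p}z$. Both claims follow, with $2^{1/p}=1$ for $p=\infty$. □

## 4. Constructing good synthetic data

Two simple rules fail. First, releasing noisy counts fails on two distant anchors with $L$ records each. The optimum is zero, while any error moves a point across the gap.

Second, rounding each count to a multiple of $L$ fails on the line. Take anchors $1,\dots,2h$, with $L+1$ records at each of the first $h$ and $L-1$ records at each of the others. Cutting the sorted records into blocks of $L$ gives radius at most $1$. Rounding forces $h$ records across the middle, so one of them travels at least $h/(L+1)$.

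We therefore round the counts of subtrees, and only those that are nearly divisible by $L$. The rounded values serve as targets in an optimization problem, which keeps the result nonnegative and consistent. Both proofs use the following way of moving mass.

**Observation 4.1.** Suppose that $\tilde\mu$ arises from $\mu$ by sending one unit along each arc of a multiset of arcs, and that each $a\in N$ is the tail of at most $\mu(a)$ arcs. Then $W_p(\mu,\tilde\mu)$ is at most the $\ell_p$-norm of the arc lengths.

Indeed, we can move a different original point along each arc, so that no point moves twice.

### 4.1. Rounding along a tree

*Proof of Lemma 2.5.* Let $\mathcal K$ be the set of histograms $\nu$ on $N$ with total $kL$ and $|\nu(S)-\hat\mu(S)|\le\Delta$ for all $S\in\mathcal L$. It contains $\mu$.

Call a non-root vertex $v$ *quiet* if $\langle\hat\mu(S_v)\rangle\le2\Delta$, and *loud* otherwise. For quiet $v$, let $t_v$ be the multiple of $L$ nearest to $\hat\mu(S_v)$. Since $3\Delta<L/2$,
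$$|\mu(S_v)-t_v|=\langle\mu(S_v)\rangle\ \text{ for quiet }v,\qquad \langle\mu(S_v)\rangle>\Delta\ \text{ for loud }v.\tag{3}$$

For $p<\infty$, let $\tilde\mu$ minimize
$$\sum_{v\text{ quiet}}\ell_v^p\,|\nu(S_v)-t_v|$$
over $\nu\in\mathcal K$. Since $\mathcal L$ is laminar, this is a minimum-cost flow problem on the inclusion tree of $\mathcal L$. Its bounds are integral, and its costs are convex and piecewise linear with integral breakpoints. Hence an integral optimum can be found in polynomial time.

For $p=\infty$, let $\tilde\mu$ minimize $\max\{\ell_v: v\text{ quiet},\ \nu(S_v)\ne t_v\}$ over $\nu\in\mathcal K$. This takes one flow feasibility test for each possible value.

*Bounding the error on the tree.* Put $g_v=\mu(S_v)-\tilde\mu(S_v)$, which is zero at the root. Both histograms lie in $\mathcal K$, so
$$|g_v|\le2\Delta\quad\text{and}\quad|\mu(v)-\tilde\mu(v)|\le2\Delta\qquad\text{for all }v\in N.\tag{4}$$

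Let $p<\infty$. For loud $v$, inequalities (3) and (4) give $|g_v|\le2\langle\mu(S_v)\rangle$. For quiet $v$, we have $|g_v|\le|\mu(S_v)-t_v|+|\tilde\mu(S_v)-t_v|$, and the objective value of $\tilde\mu$ is at most that of $\mu$. Together with (3), this yields
$$\sum_v\ell_v^p\,|g_v|\le2\sum_v\ell_v^p\,\langle\mu(S_v)\rangle.\tag{5}$$

Let $p=\infty$, and put $\lambda=\max\{\ell_v:\langle\mu(S_v)\rangle\ne0\}$. By (3), the objective value of $\mu$ is at most $\lambda$, and hence so is that of $\tilde\mu$. Every $v$ with $\ell_v>\lambda$ is quiet and has $\mu(S_v)=t_v$. Therefore
$$g_v=0\quad\text{whenever }\ell_v>\lambda.\tag{6}$$

*Moving the points.* Place $|g_v|$ arcs between $v$ and its parent, directed towards the parent if $g_v>0$ and away from it otherwise. These arcs transform $\mu$ into $\tilde\mu$. However, a vertex with many children may be the tail of too many arcs.

At each vertex $v$, as long as there are both an arc $(u,v)$ from a child and an arc $(v,u')$ to a child, replace the two by the arc $(u,u')$. An original arc can be replaced only at its upper endpoint, and a new arc joins two siblings. So every final arc comes from one or two original arcs.

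By (4), the number of arcs left between $v$ and its children is
$$\Big|\sum_{u\text{ child of }v}g_u\Big|=\big|g_v-(\mu(v)-\tilde\mu(v))\big|\le4\Delta.$$
All other arcs at $v$ come from the at most $2\Delta$ arcs between $v$ and its parent. Thus $v$ is the tail of at most $6\Delta\le L/8\le\mu(v)$ arcs, and Observation 4.1 applies.

For finite $p$, the claim follows from (5) and the inequality $(x+y)^p\le2^{p-1}(x^p+y^p)$. For $p=\infty$, statement (6) shows that every final arc has length at most $2\lambda$. □

### 4.2. Avoiding the stretch for larger clusters

When $L$ is larger, the small residues cannot add up to more than half a cluster. We can then use all edges between anchors, and not only those of the tree, to measure the distance to the targets.

*Proof of Lemma 2.6.* Let $K=|N|$, and fix an optimal equal-size assignment of $\mu$ to centers in $N$. Let $z$ be its cost.

This time, call a non-root vertex $v$ and its parent edge *loud* if $\langle\hat\mu(S_v)\rangle>(K^2+1)\Delta$. For such $v$, Observation 2.4 shows that $S_v$ separates more than $K^2\Delta$ points from their centers. Each of these points travels at least $\ell_v$, because the tree is a minimum spanning tree. Therefore
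$$\sum_{v\text{ loud}}\ell_v^p\le\frac{z^p}{K\Delta}.\tag{7}$$

Let $b\in(L\mathbb Z)^N$ be the vector with $b(N)=kL$ for which $b(S_v)$ is the multiple of $L$ nearest to $\hat\mu(S_v)$ for each non-root $v$, with ties broken arbitrarily.

Suppose that no loud edge leaves $U\subseteq N$. Then $(\mu-b)(U)$ is a signed sum of the values $(\mu-b)(S_v)$ over the tree edges that leave $U$. Its absolute value is at most $K(K^2+2)\Delta\le L/2$. Since $b(U)$ is a multiple of $L$,
$$|(\mu-b)(U)|=\langle\mu(U)\rangle.\tag{8}$$

Let $\rho$ be the shortest-path distance in the complete graph on $N$ in which loud edges have weight $0$ and every other edge $uv$ has weight $d(u,v)^p$. For a vector $w$ with total zero, let $\|w\|_\rho$ be the least cost of transporting its positive part to its negative part under $\rho$. This is a seminorm.

By linear programming duality, $\|\mu-b\|_\rho=\sum_a f(a)(\mu-b)(a)$ for some function $f$ that is $1$-Lipschitz with respect to $\rho$. No loud edge leaves a level set $U_t=\{a:f(a)>t\}$. By (8) and Observation 2.4,
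$$\|\mu-b\|_\rho=\int_{\mathbb R}(\mu-b)(U_t)\,dt\le\int_{\mathbb R}\langle\mu(U_t)\rangle\,dt\le\sum_{x}|f(x)-f(c(x))|\le z^p,$$
where $x$ ranges over the points of $\mu$ and $c(x)$ is the center of $x$.

Let $\tilde\mu$ minimize $\|\nu-b\|_\rho$ over the histograms $\nu$ with total $kL$ and $|\nu(a)-\hat\mu(\{a\})|\le\Delta$ for all $a\in N$. This is a minimum-cost flow problem with integral bounds. Since $\mu$ is feasible for it, $\|\mu-\tilde\mu\|_\rho\le2z^p$.

The positive part of $\mu-\tilde\mu$ has total at most $K\Delta$. Hence $\mu$ can be transformed into $\tilde\mu$ by sending single units along at most $K\Delta$ simple paths of total weight at most $2z^p$. By (7), restoring the weights $\ell_v^p$ of the loud edges adds at most $z^p$ over all paths.

Each anchor is the tail of at most $K\Delta\le L/8$ arcs of these paths. Observation 4.1 gives $W_p(\mu,\tilde\mu)^p\le3z^p$. □

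## 5. Lower bounds

The first two parts of Theorem 1.4 use the standard packing argument (Hardt and Talwar, 2010). Suppose that $M$ data sets pairwise differ in at most $h$ records and have pairwise disjoint sets of acceptable outputs. On the first data set, each of these sets has probability at least $e^{-\varepsilon h}/2$. Hence
$$h\ge\ln(M/2)/\varepsilon.\tag{9}$$

*Proof of Theorem 1.4.* *Part 1.* Let all candidates be at positive distance from each other. For each $v\in V$, consider the data set of $L$ copies of $v$. The optimum is zero, so $v$ is the only acceptable center. Apply (9) with $M=m$ and $h=L$.

*Part 2.* Take $M=\lfloor m/2\rfloor$ locations with at least two coincident candidates each. Use one group, and require exactly $M+1$ centers. Put $2L-2s-1\ge L$ records at every location, and $2s+1$ further records at one location $j$.

The optimal radius is zero, with two centers at $j$ and one center at every other location. In any solution of radius zero with clusters of size at least $L-s$, no location other than $j$ can have two centers. Some location must have at least two, so the output determines $j$. Apply (9) with $h=2s+1$.

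*Part 3.* Given a histogram with $K$ bins, build $X$ as follows. Put $L$ public records at every point of $V$. Put the records of bin $i$ at $u_i=(2\alpha+1)(i-1)+1$. Finally, add a public number $t<L$ of records at position $1$, so that the total is divisible by $L$. Neighboring histograms yield neighboring data sets.

Any $L$ consecutive records in sorted order occupy at most two adjacent positions. Thus $\mathrm{OPT}_\infty(X)\le1$, and a successful run returns $Y$ with $W_\infty(X,Y)\le\alpha$. Consequently,
$$X([1,u_i])\le Y([1,u_i+\alpha])\le X([1,u_i+2\alpha]).$$
If $P_i$ is the $i$-th prefix sum, the outer terms equal $P_i+t+Lu_i$ and $P_i+t+L(u_i+2\alpha)$. Hence $Y([1,u_i+\alpha])-t-L(u_i+\alpha)$ estimates $P_i$ within $\alpha L$, simultaneously for all $i$. □

## A. Overview of appendix

Appendix B proves both parts of Theorem 1.3 and supplies the non-private algorithm for public candidates. Appendix C proves Corollary 1.5.

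## B. Proof of Theorem 1.3

### B.1. Equal cluster sizes

Compute $Y$ by Theorem 1.2, and let $C$ be the output of $\mathcal A$ on $Y$ with bound $L$. This is post-processing, so privacy is preserved.

Since $\mathcal C\subseteq V^k$, we have $\mathrm{OPT}_p(X)\le z$, and so $W_p(X,Y)\le Dz$. By (1), the optimum over $\mathcal C$ for $Y$ is at most $(1+D)z$. A second application of (1) gives $\mathrm{cost}_p^L(X,C)\le Dz+\alpha(1+D)z$. □

### B.2. General lower bounds

Compute $N$ by Lemma 2.2. To each $\mu(a)$, add independent integer noise that takes the value $j$ with probability proportional to $e^{-\varepsilon|j|/4}$, and replace negative results by zero. Call the result $\tilde\mu$. Replacing a record changes $\mu$ by at most $2$ in the $\ell_1$-norm, so this step is $(\varepsilon/2)$-differentially private.

With probability at least $1-\beta$, the set $N$ is an anchor set and all noise values have absolute value at most a public integer $t=O(\log(m/\beta)/\varepsilon)$. For large $c$, we have $\delta:=8t/L\le1/4$. Since $\mu(a)\ge L/8$ for all anchors,
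$$(1-\delta)\mu\le\tilde\mu\le2\mu\qquad\text{and}\qquad(1-\delta)\tilde\mu\le\mu\le2\tilde\mu .$$

We claim that if two histograms satisfy $(1-\delta)\nu\le\nu'\le2\nu$, then for every $C$ and every integer $L'$ with $8t\le L'\le L$,
$$\mathrm{cost}_p^{L'-8t}(\nu',C)\le2\,\mathrm{cost}_p^{L'}(\nu,C).\tag{10}$$

To see this, take an optimal assignment of $\nu$ and multiply the amounts sent from each $a$ by $\nu'(a)/\nu(a)$. The result is a fractional assignment of $\nu'$ with the same support. Every center receives at least $(1-\delta)L'\ge L'-8t$. For finite $p$, the sum of the $p$-th powers of the distances at most doubles. Integrality of the transportation polytope on this support now proves (10).

Let $C$ be the output of $\mathcal A$ on $\tilde\mu$ with bound $L-8t$. By Lemma 2.3 and (1), the optimum for $\mu$ with bound $L$ is at most $6z$. By (10), $\mathrm{cost}_p^{L-8t}(\tilde\mu,C)\le12\alpha z$. Applying (10) in the other direction and then (1) gives
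$$\mathrm{cost}_p^{L-16t}(X,C)\le24\alpha z+5z.$$
This is the claim with $s=16t\le L/2$. □

### B.3. A non-private algorithm for public candidates

We use Theorem 2.4 of Angelidakis et al. (2022), which states the following. Given a data set $Y$ and bounds $k$ and $L$, one can compute in polynomial time at most $k^2$ pairs $(\Pi,\eta)$, called *backbones*, with $\Pi\subseteq Y$ and $\eta\in\mathbb Z_{\ge1}^\Pi$. Consider any clustering of $Y$ of radius $R$, with at most $k$ centers $C'\subseteq Y$ and clusters of size at least $L$. Then one of the backbones has both of the following properties.

(i) $Y$ can be assigned to $\Pi$ within distance $7R$ so that each $\pi$ receives at least $\eta_\pi L$ points.

(ii) $C'$ can be mapped to $\Pi$ within distance $8R$ so that each $\pi$ receives between $1$ and $\eta_\pi$ centers.

Repeated records are treated as distinct points at an arbitrarily small distance.

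Take an optimal solution $C^*\subseteq V$ for $Y$, of radius $r$. Replacing each center by a member of its cluster gives a clustering of radius at most $2r$ with centers in $Y$. Hence some backbone satisfies (i) with distance $14r$, and $C^*$ can be mapped to it as in (ii) with distance $17r$.

For each backbone, we find a set $C\subseteq V$ that meets the quotas, has at most $k$ elements, and admits a map as in (ii) with the smallest possible distance. For a fixed distance, this is a flow problem with lower bounds, as in Angelidakis et al. (2022). The flow passes successively through

- the points $\pi\in\Pi$, with bounds $[1,\eta_\pi]$,
- the candidates within the given distance, with capacity $1$, and
- the groups, with bounds $[a_i,b_i]$,

and its value is at most $k$.

For the backbone identified above, split the points assigned to each $\pi$ among the centers mapped to $\pi$. This gives clusters of size at least $L$ and radius at most $14r+17r$. We evaluate every computed set $C$ by a bottleneck flow computation and return the best one. This is a 31-approximation. □

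## C. Proof of Corollary 1.5

We replace the two steps of Algorithm 1 that read the data.

In Algorithm 2, accept a tested ball if its count, estimated from $O(k\log(m/\beta))$ samples, is at least $L/4$. The corruptions change each count by at most $L/400$. By Chernoff and union bounds, with probability at least $1-\beta/3$ this rule accepts every ball with at least $L/2$ records of $X$ and rejects every ball with fewer than $L/8$. The proof of Lemma 2.2 then shows that $N$ is an anchor set for $X$.

After choosing the tree, estimate the prefix sums from $O(k^2\log(1/\beta))$ fresh samples. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\beta/3$ all sampling errors are at most $n/(400k)=L/400$. Including the corruptions, every prefix estimate has error at most $L/200$.

Hence every estimate $\hat\mu(S)$ has error at most $L/100+1/2$, which is at most $\Delta:=\lfloor L/48\rfloor$ for $L\ge200$. Lemma 2.5 applies, and cases 1 and 2 in the proof of Theorem 1.2 go through unchanged. All remaining computations are tree constructions and flow problems on $O(m)$ vertices with bounds of $O(\log n)$ bits. □
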